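\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Tcheb}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\kappahat}{\widehat{\kappa}}
\DeclareMathOperator{\sech}{sech}

\title{Stability of Fractal Learning Rate Schedules via Binary Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex quadratic, gradient descent can be accelerated by its learning rates alone, but the large steps must be carefully ordered to keep errors under control. Agarwal, Goel, and Zhang proved that a fractal ordering of the Chebyshev step sizes keeps every iterate stable, however long the schedule. We give a short, self-contained proof of their theorem. In place of the trigonometric \emph{tree exchange} argument, we divide a complete block of steps by the part that has not yet been taken, and the quotient telescopes. The proof also lowers the stability factor from $O(\kappahat^{1+1/\ln 4}\log\kappahat)$ to $O(\kappahat^{3/2})$, where $\kappahat$ is the estimated condition number. This order is tight for the schedule.
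\end{abstract}

\section{Introduction}

A learning rate schedule can speed up optimization by including steps which, taken individually, make the objective much worse. Convex quadratics offer the cleanest example: with reciprocal Chebyshev nodes as step sizes, gradient descent converges at the accelerated rate without momentum \cite{You53}. The output is the same for every ordering of these steps, but a poor ordering amplifies small errors exponentially.

Lebedev and Finogenov \cite{LF71} found a recursive ordering whose initial and final segments are stable. Agarwal, Goel, and Zhang \cite{AGZ21} extended this guarantee to every contiguous segment, or \emph{infix}. They deduced their main result: bounded perturbations move each iterate by an amount polynomial in the condition number and independent of the horizon. Their proof depends on an exchange inequality between nodes of a binary tree, which is reduced to three trigonometric inequalities and then applied repeatedly.

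In this work, we show that the exchanges are unnecessary. The bound they produce follows from a difference of squares, together with the fact that the binary digits of $n$ and $2^h-n$ are complementary above the lowest nonzero digit.

\subsection{Our contributions}

\paragraph{Infix bounds without tree exchanges.} We prove the infix bound of \cite[Theorem~9]{AGZ21} with the same constants (Theorem~\ref{thm:infix}). The prefix and suffix bounds of \cite{LF71} are special cases, and are not assumed. The exchange lemma and its iteration are replaced by one line, Equation~\eqref{eq:key}.

\paragraph{A sharp stability factor from a shorter summation.} Our estimate gives a bound depending only on the length of the infix. A single integral comparison then replaces the two nested dyadic summations behind \cite[Theorem~10]{AGZ21}, and yields a stronger result (Theorem~\ref{thm:series}). For long horizons, it is tight up to a factor of $16$.

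\subsection{Related work}

\paragraph{Stable orderings of Chebyshev steps.} The ordering problem was studied in numerical analysis in \cite{LF71,NS72,LF73,LF76}. For that literature we rely on the account in \cite{AGZ21}, and have not compared our argument with the original texts. We retain the elementary parts of the existing proof. The block factorization, the binary tilings, and the suffix estimate come from \cite{LF71}, as presented in \cite[Appendix~C]{AGZ21}. Cutting an infix into a suffix and a prefix is the idea of \cite[Appendix~D.2]{AGZ21}. All of these are proved again below.

\paragraph{Leja sequences.} Similar products, indexed by binary expansions, arise in interpolation at Leja points on the circle and their real projections \cite{CP11,Chk13,Chk15}. We recall from that setting the device of completing a set of nodes to a full set of roots of unity and dividing by the added factors. Our contribution is to observe that its Chebyshev analogue, applied at one point outside the spectrum, recovers the full prefix bound.

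\paragraph{Recent uses of the schedule.} Liu, Zeng, and Zhang \cite{LZZ26} apply the reversed schedule to non-convex optimization, using a version of the suffix estimate. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT26} minimize the noise sensitivity of the final iterate over methods with memory that realize the Chebyshev polynomial. We are not aware of a proof of the infix theorems other than the one in \cite{AGZ21}.

\section{Preliminaries}

\subsection{Perturbed gradient descent on quadratics}

Let $f$ be a quadratic with minimizer $x^*$, whose Hessian $A$ has spectrum in $[m,M]$. We assume $0<m<M$, since the case $m=M$ is solved in one step. Consider the iteration
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-\eta_t\nabla f(x_t)+\xi_t,\qquad t=1,\dots,T,
\end{equation}
with arbitrary perturbations $\xi_t$. Define the \emph{infix polynomials} and their norms by
\[
p_{s:t}(\lambda):=\prod_{\tau=s}^t(1-\eta_\tau\lambda),\qquad
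\norm{p}:=\max_{\lambda\in[m,M]}|p(\lambda)|,
\]
where empty products equal $1$. Since $\nabla f(x)=A(x-x^*)$, induction gives
\begin{equation}\label{eq:unroll}
x_{t+1}-x^*=p_{1:t}(A)(x_1-x^*)+\sum_{s=1}^{t}p_{s+1:t}(A)\,\xi_s .
\end{equation}
The operator norm of $p(A)$ is at most $\norm{p}$, so stability reduces to bounding sums of infix norms.

\subsection{Chebyshev polynomials and nodes}

The Chebyshev polynomials satisfy $\Tcheb_n(\cos\alpha)=\cos n\alpha$, $\Tcheb_n(\cosh u)=\cosh nu$, and $\Tcheb_{2n}=2\Tcheb_n^2-1$. We need nothing else about them. Set
\[
\kappahat:=\frac Mm,\qquad \theta:=\frac{M+m}{M-m},\qquad
\gamma_k:=\frac{M+m}{2}-\frac{M-m}{2}\cos\frac{(k-\frac12)\pi}{T}\quad(1\le k\le T).
\]

\section{Stability of the fractal Chebyshev schedule}
\label{sec:main}

\subsection{Construction}

\begin{definition}[Fractal Chebyshev schedule \cite{LF71,AGZ21}]
For $N$ a power of $2$, define permutations $\sigma_N$ of $\{1,\dots,N\}$ by $\sigma_1(1)=1$ and
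\begin{equation}\label{eq:sigma}
\sigma_{2N}(2i-1)=\sigma_N(i),\qquad \sigma_{2N}(2i)=2N+1-\sigma_N(i).
\end{equation}
For $T$ a power of $2$, the schedule of length $T$ is $\eta_t:=1/\gamma_{\sigma_T(t)}$.
\end{definition}

For instance, $\sigma_8=[1\;8\;4\;5\;2\;7\;3\;6]$. All statements below concern this schedule.

\subsection{Infix polynomial and series bounds}

Let $\bits(n)$ be the set of exponents in the binary expansion $n=\sum_{j\in\bits(n)}2^j$, and let $\bits'(n)$ be this set without its smallest element. For $n\ge1$, put
\[
v_j:=\frac{2}{1+\Tcheb_{2^j}(\theta)}<1,\qquad
\Vcal(n):=\prod_{j\in\bits(n)}v_j,\qquad
\Vcal'(n):=\frac{\kappahat-1}{4^{\min\bits(n)}}\prod_{j\in\bits'(n)}v_j .
\]
For empty segments, put $\Vcal(0)=\Vcal'(0)=1$.

\begin{theorem}[Infix polynomial bounds]\label{thm:infix}
Let $1\le s\le t\le T$, and let $\zeta\in\{s-1,\dots,t\}$ maximize $\gcd(\zeta,T)$. Write $a=\zeta+1-s$ and $b=t-\zeta$. Then
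\[
\norm{p_{s:t}}\le\Vcal(a)\cdot\min\{\Vcal'(b),\ \kappahat\,\Vcal(b)\}.
\]
\end{theorem}

The first term of the minimum gives \cite[Theorem~9]{AGZ21}.\footnote{Our $\zeta$ is the cut at the lowest common ancestor used there: when steps are labeled from zero, the labels of the $\zeta$-th and $(\zeta+1)$-th steps differ at the most significant bit. We use the definition of $\Vcal'$ from the main text of \cite{AGZ21}. Their appendix omits the power of $4$ and deletes the largest bit instead of the smallest, which gives a larger value for every $n\ge1$.} The cases $s=1$, $\zeta=0$ and $t=\zeta=T$ are the prefix and suffix bounds of \cite{LF71}.

\begin{theorem}[Infix series bounds]\label{thm:series}
For all $1\le s\le t\le T$,
\[
\sum_{t'=s}^t\norm{p_{t':t}}\le4(\kappahat-1)\bigl(1+\sqrt{\kappahat}\bigr).
\]
\end{theorem}

With $K=(\kappahat+1)/2$, the explicit form of \cite[Theorem~10]{AGZ21} bounds the same sum by $18(\kappahat-1)K^{1/\ln4}(1+\ln K)$. Since $1+\sqrt{\kappahat}\le2\sqrt K$ and $1/2<1/\ln4$, Theorem~\ref{thm:series} implies that bound for every $\kappahat>1$.

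\subsection{Consequences for gradient descent}

Substituting the two theorems into Equation~\eqref{eq:unroll} gives stability at every iterate.

\begin{corollary}\label{cor:noise}
If $\norm{\xi_t}\le\varepsilon$ for all $t$, the iterates \eqref{eq:gd} satisfy
\[
\norm{x_{t+1}-x^*}\le\norm{p_{1:t}}\cdot\norm{x_1-x^*}
+\Bigl(1+4(\kappahat-1)\bigl(1+\sqrt{\kappahat}\bigr)\Bigr)\varepsilon,
\]
where $\norm{p_{1:t}}\le\min\{\Vcal'(t),\kappahat\,\Vcal(t)\}$.
\end{corollary}

\paragraph{The exponent cannot be improved.} Errors accumulated near the end of the first half of the schedule are all magnified by the next step, which is the second largest.

\begin{proposition}[Tightness]\label{prop:lower}
Fix $m<M$, and let $t=T/2+1$. As $T\to\infty$ through powers of $2$,
\[
\liminf\ \sum_{s=2}^{t}|p_{s:t}(M)|\ge\frac14(\kappahat-1)\bigl(1+\sqrt{\kappahat}\bigr).
\]
\end{proposition}

Thus the order $\kappahat^{3/2}\varepsilon$ in Corollary~\ref{cor:noise} is attained in one dimension, with $A=M$, $x_1=x^*$, and $\xi_s=\varepsilon\operatorname{sign}p_{s+1:t}(M)$.

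\subsection{Overview of the proof}

After rescaling, an aligned block of $2^j$ steps contributes a factor
\[
\frac{C_j(\lambda)+c}{y_j+c},\qquad\text{where } |c|\le2,\quad |C_j|\le2\text{ on }[m,M],\quad y_j=C_j(0)>2 .
\]
A suffix is made of blocks with $c\ge0$, each of which is a contraction. A prefix is made of blocks with $c\le0$, whose denominators can be close to zero. The difficulty is to show that these denominators cannot all be small together.

We bound their product directly. It equals the denominator of an enclosing block, divided by the denominators of the blocks missing from the prefix. For the missing blocks we need only an \emph{upper} bound, and $y_j+2$ suffices. For the enclosing block we use the lower bound $y_h-2$, which factors because $y_{j+1}-2=(y_j-2)(y_j+2)$. For example, the first five of eight steps leave out blocks of lengths $1$ and $2$, so their denominator is at least
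\[
\frac{y_3-2}{(y_0+2)(y_1+2)}=(y_0-2)(y_2+2).
\]
Only one small factor survives, and the same happens for every prefix. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Conclusion}

The stability of the fractal Chebyshev schedule follows from the doubling formula and binary subtraction, and its worst-case error amplification over all iterates and horizons has order $\kappahat^{3/2}$.

\paragraph{Open questions.}
\begin{itemize}
\item For large $T$, the largest step alone forces a stability factor of order $\kappahat$ under any ordering. Does some ordering achieve $o(\kappahat^{3/2})$?
\item Infix bounds for horizons other than powers of $2$ were left open in \cite{AGZ21}. Can complements in a mixed radix provide them for the orderings of \cite{LF73}?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Blocks and tilings}

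For a set of steps $I\subseteq\{1,\dots,T\}$, define
\[
q_I(\lambda):=\prod_{\tau\in I}\frac{4(\gamma_{\sigma_T(\tau)}-\lambda)}{M-m},\qquad
p_I(\lambda):=\prod_{\tau\in I}(1-\eta_\tau\lambda)=\frac{q_I(\lambda)}{q_I(0)} .
\]
Both are multiplicative over disjoint unions, and $q_I(0)>0$. Also define
\[
C_j(\lambda):=2\,\Tcheb_{2^j}\!\left(\frac{M+m-2\lambda}{M-m}\right),\qquad y_j:=C_j(0)=2\,\Tcheb_{2^j}(\theta).
\]
Then $\norm{C_j}\le2$, $v_j=4/(y_j+2)$, and $y_j\ge y_0=2+4/(\kappahat-1)$. The doubling formula reads $C_{j+1}=C_j^2-2$. Hence $y_{j+1}-2=(y_j-2)(y_j+2)$, and so
\begin{equation}\label{eq:telescope}
y_h-2=(y_r-2)\prod_{j=r}^{h-1}(y_j+2),\qquad 0\le r\le h.
\end{equation}

A \emph{block of level $j$} is a set $\{(i-1)2^j+1,\dots,i2^j\}$ with $1\le i\le T/2^j$. Call it \emph{good} if $i$ is even or if it is the entire schedule.

\begin{lemma}[Block polynomials]\label{lem:block}
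If $I$ is a block of level $j$, then $q_I=C_j+c$ for a constant $c\in[-2,2]$. If $I$ is good, then $c\ge0$ and $\norm{p_I}\le v_j$.
\end{lemma}

\begin{proof}
To the $i$-th block of level $j$, assign the angle $\alpha=(\sigma_N(i)-\frac12)\pi/N\in(0,\pi)$, where $N=T/2^j$. We show by induction on $j$ that $q_I=C_j-2\cos\alpha$. For $j=0$, this is the definition of the nodes. For $j\ge1$, Equation~\eqref{eq:sigma} says that the left and right halves of $I$ have angles $\alpha/2$ and $\pi-\alpha/2$. Therefore
\[
q_I=\Bigl(C_{j-1}-2\cos\frac\alpha2\Bigr)\Bigl(C_{j-1}+2\cos\frac\alpha2\Bigr)
=C_{j-1}^2-2-2\cos\alpha=C_j-2\cos\alpha .
\]
A good block is either a right half, whose angle exceeds $\pi/2$, or the entire schedule, whose angle is $\pi/2$. In both cases $c=-2\cos\alpha\in[0,2]$. Since $y_j>2$, we get
\[
\norm{p_I}\le\frac{2+c}{y_j+c}\le\frac4{y_j+2}=v_j.\qedhere
\]
\end{proof}

\paragraph{Tilings.} The first $n$ steps of a block are a disjoint union of blocks, one of each level $j\in\bits(n)$: lay them from the left end in decreasing order of size. The last $n$ steps are tiled in the same way from the right end. If these last $n$ steps are not the whole block, each of their tiles is good, because the tile of level $j$ ends at a multiple of $2^{j+1}$. By Lemma~\ref{lem:block},
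\begin{equation}\label{eq:suffix}
\norm{p_S}\le\Vcal(|S|)\qquad\text{if $S$ is a proper suffix of a block, or the entire schedule.}
\end{equation}

\subsection{Prefixes by complementation}

\begin{lemma}[Prefix bound]\label{lem:prefix}
If $P$ consists of the first $n\ge1$ steps of a block $J$, then $\norm{p_P}\le\min\{\Vcal'(n),\kappahat\,\Vcal(n)\}$.
\end{lemma}

\begin{proof}
Let $h$ be the level of $J$, and let $r=\min\bits(n)$. We have $\bits'(n)\subseteq\{r,\dots,h-1\}$ and
\[
2^h-n=\sum_{j=r}^{h-1}2^j-\sum_{j\in\bits'(n)}2^j .
\]
So $\bits(2^h-n)$ is the complement of $\bits'(n)$ in $\{r,\dots,h-1\}$. (All three sets are empty if $n=2^h$.) Apply Lemma~\ref{lem:block} at $\lambda=0$ to $J$ and to the tiles of the suffix $J\setminus P$, and then use \eqref{eq:telescope}:
\begin{equation}\label{eq:key}
q_P(0)=\frac{q_J(0)}{q_{J\setminus P}(0)}
\ge\frac{y_h-2}{\prod_{j\in\bits(2^h-n)}(y_j+2)}
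=(y_r-2)\prod_{j\in\bits'(n)}(y_j+2).
\end{equation}
Each tile $I$ of $P$ has $\norm{q_I}\le4$, so $\norm{q_P}\le4^{|\bits(n)|}$. Dividing by \eqref{eq:key},
\[
\norm{p_P}\le\frac4{y_r-2}\prod_{j\in\bits'(n)}v_j=\frac{y_r+2}{y_r-2}\,\Vcal(n).
\]
The middle expression is at most $\Vcal'(n)$, because \eqref{eq:telescope} gives $y_r-2\ge4^r(y_0-2)=4^{r+1}/(\kappahat-1)$. The last expression is at most $\kappahat\,\Vcal(n)$, because $\frac{y_r+2}{y_r-2}\le\frac{y_0+2}{y_0-2}=\kappahat$.
\end{proof}

\subsection{Infix polynomial bounds}

\begin{proof}[Proof of Theorem~\ref{thm:infix}]
If $(s,t)=(1,T)$, then $\zeta$ is $0$ or $T$, and the claim is Lemma~\ref{lem:prefix} or Equation~\eqref{eq:suffix}, respectively.

Otherwise, let $2^h=\gcd(\zeta,T)$. Neither of $\zeta\pm2^h$ lies in $[s-1,t]$. Indeed, if $2^h<T$, these are multiples of $2^{h+1}$ and are excluded by the choice of $\zeta$. If $2^h=T$, they are excluded because $[s-1,t]$ does not contain both $0$ and $T$.

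Hence $a,b<2^h$. The set $S=\{s,\dots,\zeta\}$ is empty or a proper suffix of the level-$h$ block ending at $\zeta$. The set $P=\{\zeta+1,\dots,t\}$ is empty or a prefix of the level-$h$ block starting at $\zeta+1$. Now apply \eqref{eq:suffix} and Lemma~\ref{lem:prefix} to $\norm{p_{s:t}}\le\norm{p_S}\norm{p_P}$.
\end{proof}

\subsection{Infix series bounds}

Write $\theta=\cosh2u$ with $u>0$. Then $v_j=\sech^2(2^ju)$ and $\tanh^2u=\frac{\theta-1}{\theta+1}=1/\kappahat$.

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Consider an infix of length $\ell=a+b$, split as in Theorem~\ref{thm:infix}. One of $a,b$ is at least $\ell/2$, so its leading bit $j$ satisfies $2^j\ge\lceil\ell/4\rceil$. Keeping only this factor $v_j$, the norm of the infix is at most
\[
\kappahat\,\Vcal(a)\Vcal(b)\le\kappahat\sech^2\bigl(\lceil\ell/4\rceil u\bigr).
\]
The infixes ending at $t$ have distinct lengths. Using $\cosh ku\ge\cosh u\,\cosh((k-1)u)$ and then $\int_0^\infty\sech^2(xu)\,dx=1/u$, we obtain
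\[
\sum_{t'=s}^t\norm{p_{t':t}}
\le4\kappahat\sum_{k\ge1}\sech^2(ku)
\le4\kappahat\sech^2(u)\sum_{k\ge0}\sech^2(ku)
\le4(\kappahat-1)\Bigl(1+\frac1u\Bigr).
\]
Finally, $u\ge\tanh u=1/\sqrt{\kappahat}$.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Induction on \eqref{eq:sigma} gives $\sigma_T(T/2+1)=2$. As $T\to\infty$, we have $\gamma_2\to m$, and so $|1-\eta_tM|\to\kappahat-1$.

For $0\le k<T/4$, the $2k$ steps preceding step $t$ form a proper suffix of the block $\{1,\dots,T/2\}$. They are tiled by good blocks of levels $j\ge1$, for which $C_j(M)=2$. By Lemma~\ref{lem:block}, each such tile $I$ satisfies
\[
p_I(M)=\frac{2+c}{y_j+c}\ge\frac2{y_j}=\sech(2|I|u)\ge e^{-2|I|u}.
\]
Thus $|p_{t-2k:t}(M)|\ge e^{-4ku}\,|1-\eta_tM|$. Summing over $k$ and using $e^{-2u}=\frac{\sqrt{\kappahat}-1}{\sqrt{\kappahat}+1}$, the limit inferior is at least
\[
\frac{\kappahat-1}{1-e^{-4u}}
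=(\kappahat-1)\frac{(1+\sqrt{\kappahat})^2}{4\sqrt{\kappahat}}
\ge\frac14(\kappahat-1)\bigl(1+\sqrt{\kappahat}\bigr).\qedhere
\]
\end{proof}

\end{document}
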